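# Outlier-Robust Sparse Estimation in Almost-Linear Time for $k\ge d^{2/5}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running time of robust sparse mean estimation and robust sparse PCA for Gaussian data with $n=\tilde O(k^2/\epsilon^2)$ samples, the sample size believed to be optimal for efficient algorithms. At this sample size, known algorithms take at least $d^2$ time, although the input consists of only $nd$ numbers. We give algorithms that run in time $(k^2d+d^2/\sqrt k)\,d^{\eta}\,\mathrm{poly}(1/\epsilon)$ for every fixed $\eta>0$ and have dimension-independent error. This is almost linear in the input size whenever $k\ge d^{2/5}$, and it is subquadratic whenever $d^{\Omega(1)}\le k\le d^{1/2-\Omega(1)}$. The algorithms certify the empirical covariance in sparse directions without ever computing it.

## 1 Introduction

Robust statistics designs estimators that tolerate a constant fraction of arbitrary outliers. Efficient high-dimensional estimators were first obtained in [DKK+16, LRV16]; see [DK23] for a textbook treatment. We use the standard model of corruption.

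**Definition 1.1 (Strong Contamination Model).** A set of $n$ samples from a distribution is *$\epsilon$-corrupted* if an adversary has inspected $n$ i.i.d. samples and replaced at most $\epsilon n$ of them by arbitrary points.

In robust sparse mean estimation, the distribution is $\mathcal N(\mu,I)$ with $\mu\in\mathbb R^d$ $k$-sparse. In robust sparse PCA, it is $\mathcal N(0,I+\rho vv^\top)$ with $v$ a $k$-sparse unit vector. Polynomial-time algorithms use roughly $k^2$ samples [BDLS17], and there is strong evidence that they need this many [DKS17, BB20]. Sparsity therefore helps them when $k\ll\sqrt d$.

Cheng, Diakonikolas, Ge, Gupta, Kane and Soltanolkotabi [CDG+22] showed that first-order methods solve both tasks. Their objective for mean estimation is $\|\Sigma_w-I\|_{F,k,k}$, the largest Frobenius norm obtained by choosing $k$ rows and $k$ entries in each row. A gradient uses only $k^2$ entries of the weighted covariance $\Sigma_w$, but all $d^2$ entries are computed in order to find them. When $k\ll\sqrt d$, this matrix is much larger than the data.

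Without sparsity, robust mean estimation takes nearly-linear time [CDG19, DHL19]. Cheng, Diakonikolas and Ge [CDG19] asked whether the same holds for sparse mean estimation and sparse PCA. Versions of this question are studied in [Pen24, IP26].

### 1.1 Our Results and Contributions

We answer the question affirmatively for $k\ge d^{2/5}$, up to a factor $d^\eta$ and with essentially no extra samples. Define
$$\mathcal T(k,d)=\min\Big\{k^2d+\frac{d^2}{k^{1/2}},\ \ k^{2.09}d+\frac{d^2}{k^{0.91}}\Big\}.$$
In both theorems, $\epsilon_0$ and $C_0$ are universal constants, $\eta>0$ is any fixed number, and $d$ is sufficiently large in terms of $\eta$. We assume $0<\epsilon<\epsilon_0$ and $(\log d/\epsilon)^{C_0}\le k\le d$.

**Theorem 1.2 (Robust Sparse Mean Estimation).** Let $\mu\in\mathbb R^d$ be $k$-sparse. There is a randomized algorithm that takes $k$, $\epsilon$ and an $\epsilon$-corrupted set of $n=O(k^2\log^{12}d/\epsilon^2)$ samples from $\mathcal N(\mu,I)$, runs in time $\mathcal T(k,d)\,d^\eta\epsilon^{-O(1)}$, and with probability at least $0.9$ returns $\hat\mu$ with
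$$\|\hat\mu-\mu\|_2=O\big(\epsilon\sqrt{\log(1/\epsilon)}\big).$$

**Theorem 1.3 (Robust Sparse PCA).** Let $0<\rho\le1$ and let $v$ be a $k$-sparse unit vector. Given an $\epsilon$-corrupted set of samples from $\mathcal N(0,I+\rho vv^\top)$, an algorithm with the same sample size, running time and success probability returns a unit vector $u$ with
$$\|uu^\top-vv^\top\|_F=O\big(\sqrt{\epsilon\log(1/\epsilon)/\rho}\big).$$

Both error bounds match those of [CDG+22]. At $k=d^{2/5}$ and constant $\epsilon$, for example, the input has $\tilde O(d^{1.8})$ entries and the running time is $O(d^{1.8+\eta})$. For $d^{1/3}\le k\le d^{2/5}$, the time is within a factor $n^{0.045}d^\eta$ of linear. To our knowledge, these are the first algorithms for either task that use $\tilde O(k^2)$ samples and run in subquadratic time.

We do not obtain almost-linear time for $k<d^{2/5}$, and that case remains open. The algorithms use fast rectangular matrix multiplication, and we make no claim of practicality.

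**Prior Work on Robust Sparse Estimation.** The algorithms of [BDLS17] use the ellipsoid method. The sparse mean filter of [DKK+19] takes $d^2\,\mathrm{poly}(k,\log d,1/\epsilon)$ time, and each gradient step of [CDG+22] forms a $d\times d$ matrix.

The closest work is that of Pensia [Pen24], who obtained time $d^{2-\Omega(1)}\mathrm{poly}(k,1/\epsilon)$ using Valiant's correlation detection [Val15]. That method needs polynomially more than $k^2$ samples, and its overhead in $k$ restricts the gain to small $k$. Iakovidis and Pensia [IP26] treat broader families of distributions. They obtain time $\tilde O(d^2k^{O(\log k)})$ with $\tilde O(k^2)$ samples for constant $\epsilon$, and subquadratic time with more samples.

We use several ideas from earlier work:

- Locating a few suspicious coordinates and then running a dense estimator on them appears in [DKK+19, Pen24].
- Neighborhoods in the graph of large correlations are used in [IP26].
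- Subsampling to find a planted set is used in [MAC20].
- Our frame construction follows the tensoring method of [IS10].
- Batching future queries is familiar from dynamic algorithms with lookahead [SM10].

### 1.2 Overview of Our Approach

We look for a large set of samples and a set $S$ of $\tilde O(k^2)$ coordinates such that the samples have variance about $1$ in every $k$-sparse direction outside $S$. A dense algorithm then handles $S$.

Call a correlation an *edge* if its magnitude is at least about $\epsilon/k$. The $\|\cdot\|_{F,k,k}$ norm suggests working row by row: after large entries are spread out, rows with fewer than $k$ edges are harmless. If few rows have high degree, we sample some of them and let $S$ consist of their neighbors. This covers all bad directions, although most high-degree rows are never examined.

If many rows have high degree, their edges give a quadratic form that exposes outliers. The main difficulty is that finding $k^2$ edges uses almost the whole time budget and may expose only a $1/k$ fraction of the samples. We therefore choose the number of edges at random, using $4^h$ edges with probability proportional to $2^{-h}$. Small forms catch rare, extreme outliers, while large forms catch many mild outliers at once. A telescoping inequality shows that about $k$ steps suffice, and only a few of them are expensive. Finally, we batch the searches for high-degree rows across these adaptive steps.

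**Roadmap.** Section 2 gives background and the conditions we need on the good samples. Section 3 treats sparse mean estimation, and Section 4 treats sparse PCA. Appendix A contains omitted proofs, and Appendix B bounds the running time.

## 2 Preliminaries and Background

**Notation.** Let $\|v\|_{2,k}$ be the largest $\ell_2$-norm of $k$ entries of $v$, and let $\mathrm{top}_k(v)$ keep the $k$ entries of largest magnitude. We round $k$ up to a power of two and set
$$L=\ln d,\qquad \tau=\frac{\epsilon}{kL},\qquad n=\Big\lceil \frac{L^{10}}{\tau^2}\Big\rceil,\qquad \kappa=\log_kd .$$
Running time counts arithmetic operations on reals. The notation $O^*(\cdot)$ hides factors $d^{O(\eta)}\epsilon^{-O(1)}$, and we rescale $\eta$ at the end. "With high probability" (w.h.p.) means with failure probability $O(d^{-10})$.

**Dense Robust Estimation.** A set of $n$ points is *$(\epsilon,\delta)$-stable* with respect to $\mu$ if every subset of at least $(1-\epsilon)n$ points has mean within $\delta$ of $\mu$, and second moment about $\mu$ within $\delta^2/\epsilon$ of $I$ in spectral norm.

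**Fact 2.1.** Let $C$ be a large constant, and put $\delta=\Theta(\epsilon\sqrt{\log(1/\epsilon)})$ and $\gamma=\delta^2/\epsilon$. The following hold in $\mathbb R^s$.

- **(a)** [DKP20, DK23] A set of $n\ge C(s+\log(1/p))/\epsilon^2$ samples from $\mathcal N(\mu,I)$ is $(C\epsilon,\delta)$-stable with probability at least $1-p$.
- **(b)** [DK23, Lemma 2.6] Take at least $(1-2\epsilon)n$ points of an $\epsilon$-corrupted $(C\epsilon,\delta)$-stable set. If their covariance is at most $(1+\lambda)I$, with $\lambda\geq0$, then their mean is within $O(\delta+\sqrt{\epsilon\lambda})$ of $\mu$.
- **(c)** [DKPP22] Given an $\epsilon$-corrupted $(C\epsilon,\delta)$-stable set, one can estimate $\mu$ to error $O(\delta)$ with probability $1-p$, in time $ns\,\mathrm{polylog}(n,s,1/\epsilon,1/p)$.
- **(d)** [DKPP23] Suppose every subset of at least $(1-C\epsilon)n$ clean points has second moment between $(1-\gamma)\Sigma$ and $(1+\gamma)\Sigma$. Given an $\epsilon$-corrupted version, one can find with probability $0.99$ a unit vector $u$ with $u^\top\Sigma u\ge(1-O(\gamma))\|\Sigma\|_2$, in time $\tilde O(ns)\epsilon^{-O(1)}$.

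By (a) and a union bound, w.h.p. the clean samples are stable on every set of at most $k^2L^6$ coordinates. For PCA, whitening on each such set gives the hypothesis of (d). We condition on this event. If $d\le k^2L^6$, then (c) and (d) already prove our theorems, so we assume $d>k^2L^6$.

We also use [CDG+22, Lemma 3.2]: if $\mu$ is $k$-sparse, then
$$\|\mathrm{top}_k(y)-\mu\|_2\le\sqrt5\,\|y-\mu\|_{2,k}.\tag{1}$$

**Matrix Multiplication.** Let $\omega(p,q,r)$ be the exponent of multiplying a $k^p\times k^q$ matrix by a $k^q\times k^r$ matrix. It is symmetric, monotone, homogeneous and convex [LR83]. It is at most $p+q+r$, and increasing one argument by $t$ increases it by at most $t$.

**Fact 2.2** [LU18]**.** The following bounds hold.

| $q$ | 0.31 | 0.5 | 0.6 | 0.75 | 1 | 1.5 |
|---|---|---|---|---|---|---|
| $\omega(1,q,1)\le$ | 2 | 2.045 | 2.095 | 2.19 | 2.373 | 2.8 |

**A Flattening Frame.** The next lemma turns one large entry into many entries of size $\tau$. For $v\in\mathbb R^d$, let
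$$E(v)=\sum_{j:\,|v_j|\ge\tau}v_j^2/\tau^2 .$$

**Lemma 2.3.** With probability at least $0.98$, a random construction gives a family $\Phi$ of $D=O_\eta(dL^2)$ vectors of norm at most $1$ such that, for **every** $v\in\mathbb R^d$:

1. $\sum_{f\in\Phi}\langle f,v\rangle^2=O_\eta(L^2)\|v\|_2^2$;
2. $\min\{E(v),d\}\le O(L)\cdot\#\{f\in\Phi:|\langle f,v\rangle|\ge\tau\}$.

Constructing $\Phi$, or computing all $\langle f,v\rangle$ for one $v$, takes time $O^*(d)$. A single entry of a vector $f$ can be computed in time $O^*(1)$.

We draw $\Phi$ once and condition on these properties.

**Deterministic Conditions.** We need the following condition on the Gaussian noise in the good samples.

**Definition 2.4.** Vectors $g_1,\dots,g_n$ are *regular* if:

- **(i)** $|\langle f,g_\ell\rangle|\le10\sqrt L$ for all $\ell$ and all $f\in\Phi\cup\{e_1,\dots,e_d\}$.
- **(ii)** For every $m\ge1$, every matrix $W$ that is a sum of $m$ terms $\pm e_if^\top$ with $f\in\Phi$, and every $\|\nu\|_2\le1$, all but at most $2mL$ indices $\ell$ satisfy
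$$|g_\ell^\top Wg_\ell-\operatorname{tr}W|\le CL\|W\|_F,\qquad|\nu^\top(W+W^\top)g_\ell|\le C\sqrt L\,\|W\|_F .$$

**Lemma 2.5.** Independent standard Gaussian vectors $g_1,\dots,g_n$ are regular w.h.p.

Lemmas 2.3 and 2.5 are proved in Appendix A.

## 3 Robust Sparse Mean Estimation

Both main theorems follow from one structural result. For points $x_1,\dots,x_n$, a known scale $\sigma\in(0,1]$ and a set $A\subseteq[n]$, write
$$M_A=\frac1n\sum_{\ell\in A}\big(x_\ell x_\ell^\top-\sigma^2I\big).$$

**Theorem 3.1.** Let $(x_\ell)$ be an $\epsilon$-corrupted version of $(\sigma g_\ell+\zeta_\ell\nu)$, where $(g_\ell)$ is regular, $\|\nu\|_2\le1$ and $|\zeta_\ell|\le10\sqrt L$. There is an algorithm that, given $(x_\ell)$ and $\sigma$, runs in time $O^*(\mathcal T(k,d))$ and with probability $1-O(L^{-2})$ returns $A\subseteq[n]$ and $S\subseteq[d]$ such that:

- $|A|\ge(1-2\epsilon)n$ and $|S|\le k^2L^6$;
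- $|v^\top M_Av|\le\epsilon$ for every $k$-sparse unit vector $v$ supported outside $S$.

The hypothesis is deterministic, so $\nu$ may depend on the samples. This allows us to recenter repeatedly.

> **Algorithm 1: Robust sparse mean estimation.**
>
> **Input:** an $\epsilon$-corrupted set $X_1,\dots,X_n$.
>
> 1. Let $\theta$ be $\mathrm{top}_k$ of the coordinate-wise median.
> 2. For $R=4k,2k,\dots,1$:
>    - Apply Theorem 3.1 to $x_\ell=(X_\ell-\theta)/R$ with $\sigma=1/R$, obtaining $A$ and $S$.
>    - On $S$, let $\tilde\mu$ be the estimate of Fact 2.1(c). Outside $S$, let it be the mean of $(X_\ell)_{\ell\in A}$.
>    - Set $\theta\leftarrow\mathrm{top}_k(\tilde\mu)$.
> 3. Return $\theta$.

*Proof of Theorem 1.2.* We show that $\|\theta-\mu\|_2\le R$ at the start of each iteration. W.h.p. every coordinate-wise median is within $1$ of the truth, so (1) gives this initially.

Given the invariant, Theorem 3.1 applies with $\nu=(\mu-\theta)/R$ and $\zeta_\ell=1$. The points $(X_\ell)_{\ell\in A}$ then have variance at most $1+2\epsilon R^2$ in every $k$-sparse direction outside $S$. Apply Fact 2.1(b) to each such one-dimensional projection, and Fact 2.1(c) on $S$. This gives
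$$\|\tilde\mu-\mu\|_{2,k}=O(\delta+\epsilon R).$$
By (1), the new $\theta$ has $\ell_2$-error $O(\delta+\epsilon R)$. This is at most $R/2$ when $\epsilon_0$ is small, and it is $O(\delta)$ in the last iteration. There are $O(L)$ iterations, so their total failure probability is $O(1/L)$. ∎

The rest of this section proves Theorem 3.1, except for the running time.

### 3.1 The Correlation Graph

We first compute all values $\langle f,x_\ell\rangle$ for $f\in\Phi\cup\{e_1,\dots,e_d\}$, and delete every sample for which one of them exceeds $20\sqrt L$ in magnitude. Only outliers are deleted. Let $A$ denote the current set of surviving samples, and let $M=M_A$.

Join a *row* $i\in[d]$ to $f\in\Phi$ by an *edge* if $|e_i^\top Mf|\ge\tau$. Write $\deg(i)$ for the degree of $i$ and $M_i$ for the $i$-th row of $M$. Since $d>k^2L^6$, Lemma 2.3 gives
$$\deg(i)\le4k^2\quad\Longrightarrow\quad E(M_i)\le O(L)\deg(i).\tag{2}$$

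Throughout, $\Delta=k^{1+y}$ ranges over $k,2k,4k,\dots,k^2$, so that $y\in[0,1]$. A *$\Delta$-batch* $V$ is a list of $\lceil L^2D/\Delta\rceil$ independent uniform elements of $\Phi$. Let $\hat d_V(i)$ be $D/|V|$ times the number of neighbors of $i$ in this list. For fixed $A$, Chernoff bounds show that w.h.p.
$$|\hat d_V(i)-\deg(i)|\le\deg(i)/10+\Delta/\sqrt L\qquad\text{for all }i.\tag{3}$$

The algorithm has two parameters, $a\in\{0.62,1\}$ and $b\in[0.2,0.5]$, which are chosen in Appendix B.

**Definition 3.2.** The set $A$ is *tame* if, for every $\Delta=k^{1+y}$, at most $N_\Delta=k^{1+a(1-y)}$ rows have degree at least $\Delta$.

Note that $N_\Delta\Delta\le k^3$ and $N_{k^2}=k$.

### 3.2 Covering the Bad Directions

> **Algorithm 2: Finding $S$.**
>
> 1. Using a fresh $k^2$-batch $V$, let $S_0=\{i:\hat d_V(i)\ge2k^2\}$. Set $S=S_0$.
> 2. For $u=1,2,4,\dots,k$:
>    - Sample each row outside $S_0$ independently with probability $\min\{1,uL/k\}$.
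>    - Call a sampled row a *pivot* if $\hat d_V(i)\ge2uk$ for a fresh $uk$-batch $V$.
>    - For all pivots $i$ and all $j\in[d]$, estimate $M_{ij}$ from $\lceil L^4/(u\tau^2)\rceil$ uniformly random indices $\ell\in[n]$.
>    - Add $j$ to $S$ if one of these estimates has magnitude at least $2\sqrt u\,\tau$.

**Lemma 3.3.** If $A$ is tame, then with probability $1-O(L^{-2})$ the set $S$ satisfies the conclusions of Theorem 3.1.

*Proof.* The summands defining $M_{ij}$ are $O(L)$ in magnitude. By Hoeffding's inequality, w.h.p. all estimates at level $u$ have error at most $\sqrt u\,\tau$. Assume this and (3). Then $|S_0|\le k$, rows outside $S_0$ have degree at most $4k^2$, and pivots at level $u$ have degree at least $uk$.

*Size.* A pivot $i$ at level $u$ adds only coordinates with $|M_{ij}|\ge\sqrt u\,\tau$. By (2), there are $O(L\deg(i)/u)$ of them. By tameness, the rows with degree in $[k,4k^2]$ have total degree $O(Lk^3)$. Hence each level adds $O(k^2L^3)$ coordinates in expectation. Markov's inequality gives $|S|\le k^2L^6$ with probability $1-O(L^{-2})$.

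*Coverage.* For $i\notin S_0$ and $j\in[d]$, define
$$u_{ij}=\min\{\deg(i)/k,\ M_{ij}^2/\tau^2\}\le4k .$$
If $u_{ij}\ge16$, there is a level $u\in(u_{ij}/32,\,u_{ij}/16]$. If row $i$ is sampled at that level, it becomes a pivot and adds $j$ to $S$.

Suppose that, for a given $j$, the values $u_{ij}\ge16$ sum to at least $96k$. The probability that none of the corresponding rows is sampled at its level is at most $e^{-3L}=d^{-3}$. By a union bound over $j$, with probability $1-d^{-2}$,
$$\sum_{i\in Q}u_{ij}\le112k\qquad\text{for all }j\notin S\text{ and all }Q\subseteq[d]\setminus S\text{ with }|Q|\le k.\tag{4}$$

Let $v$ be a unit vector supported on such a set $Q$. Obtain $M'$ from $M$ by zeroing the entries of magnitude less than $\tau$, so that $|v^\top(M-M')v|\le k\tau$. For $i\in Q$, (2) gives
$$\sum_{j\in Q:\,M'_{ij}\ne0}\frac{M_{ij}^2}{u_{ij}}\le k\tau^2\frac{E(M_i)}{\deg(i)}+k\tau^2=O(Lk\tau^2).$$
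(If $\deg(i)=0$, the sum is empty.) By Cauchy–Schwarz and (4),
$$\sum_{i\in Q}(M'v)_i^2\le O(Lk\tau^2)\sum_{j\in Q}v_j^2\sum_{i\in Q}u_{ij}=O(Lk^2\tau^2)=O(\epsilon^2/L).$$
Therefore $|v^\top Mv|\le\epsilon/L+O(\epsilon/\sqrt L)\le\epsilon$. ∎

### 3.3 Filtering with a Random Number of Edges

It remains to make $A$ tame. Let $t_h=L^42^{-h}$, and let $H$ be the least integer with $t_H\le\tau/4$. For $\Delta=k^{1+y}$ and $0\le h\le H$, put
$$\beta=1+b(1-y)-y/2,\qquad r_h=2^{\lfloor\beta h\rfloor},\qquad c_h=4^h/r_h .$$
Since $1/2\le\beta\le3/2$, we have $r_{h-1}\mid r_h$ and $c_{h-1}\mid c_h$. Moreover,
$$\log_kN_\Delta-\beta=(a-b)(1-y)+y/2\ge0.12,$$
$$\log_k\Delta-(2-\beta)=b(1-y)+y/2\ge0.2 .$$
The lower bound on $k$ ensures $2^H\le k^{1.01}$, so
$$r_h\le N_\Delta\qquad\text{and}\qquad c_h\le\Delta/k^{0.1}.\tag{5}$$

> **Algorithm 3: One filter step.**
>
> 1. Choose $\Delta$ uniformly. Choose $h\in\{0,\dots,H\}$ with probability proportional to $2^{-h}$. Let $r=r_h$, $c=c_h$ and $m=4^h$.
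> 2. Draw fresh $\Delta$-batches $V,V_1,\dots,V_c$.
> 3. Draw $\lceil L^2rd/N_\Delta\rceil$ independent pairs $(i,\xi)$. Here $i$ is a uniform row and, independently, $\Pr[\xi\ge t]=d^{-\eta t}$ for $t=0,1,\dots$. *Accept* a pair if $\hat d_V(i)\ge\Delta2^{-\xi-1}$. Let $i_1,\dots,i_r$ be the rows of the first $r$ accepted pairs.
> 4. Let $f_{pq}$ be the first neighbor of $i_p$ in $V_q$. Abandon the step if fewer than $r$ pairs were accepted, if some $f_{pq}$ does not exist, or if some edge $(i_p,f_{pq})$ occurs more than $L^2$ times.
> 5. Let $W=\sum_{p,q}\operatorname{sign}(e_{i_p}^\top Mf_{pq})\,e_{i_p}f_{pq}^\top$. *Flag* each $\ell\in A$ with $(x_\ell^\top Wx_\ell-\sigma^2\operatorname{tr}W)/m>t_h$.
> 6. If at least $4mL$ samples are flagged, delete them from $A$.

The random threshold in Step 3 is needed only for the fast implementation.

**Lemma 3.4.** Every step deletes at least as many outliers as good samples.

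*Proof.* The signed multiplicities of the chosen edges form a $d\times D$ matrix with squared Frobenius norm at most $L^2m$. By Lemma 2.3, $\|W\|_F=O_\eta(L^2\sqrt m)$. For a good sample $x=\sigma g+\zeta\nu$,
$$x^\top Wx-\sigma^2\operatorname{tr}W=\sigma^2(g^\top Wg-\operatorname{tr}W)+\sigma\zeta\,\nu^\top(W+W^\top)g+\zeta^2\nu^\top W\nu .$$
By regularity, for all but $2mL$ good samples this is $O(L\|W\|_F)=O_\eta(L^3\sqrt m)$, which is less than $mt_h=L^4\sqrt m$. So at most $2mL$ good samples are flagged. ∎

**Lemma 3.5.** If $A$ is not tame, one step deletes $\Omega(n\tau/L^5)$ samples in expectation.

*Proof.* With probability $\Omega(1/L)$, the step chooses a value $\Delta$ that violates tameness and a batch $V$ that satisfies (3). Condition on both.

We first check that, for each $h$, w.h.p. the step is not abandoned.

- Every row of degree at least $\Delta$ is accepted regardless of $\xi$. So each pair is accepted with probability at least $N_\Delta/d$, and w.h.p. at least $r$ pairs are accepted.
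- W.h.p. all $\xi\le20/\eta$, so every accepted row has degree $\Omega_\eta(\Delta)$. Then w.h.p. all $f_{pq}$ exist.
- Accepted rows are i.i.d., and no row has probability more than $1/N_\Delta$. Given $i_p$, the $f_{pq}$ are independent uniform neighbors of $i_p$. By (5), a given row, or a given neighbor of $i_p$, is drawn more than $L$ times with probability at most $1/\lfloor L\rfloor!=d^{-\omega(1)}$. So w.h.p. no edge occurs more than $L^2$ times.

For the analysis, draw infinitely many pairs and batches. For a fixed surviving sample $x$, define
$$z_{pq}(x)=\operatorname{sign}(e_{i_p}^\top Mf_{pq})\;e_{i_p}^\top(xx^\top-\sigma^2I)f_{pq},$$
with $z_{pq}=0$ if $f_{pq}$ does not exist. The law of this array is invariant under permuting the indices $p$ and, separately, the indices $q$.

Let $Z_h(x)$ be the average of $z_{pq}(x)$ over $p\le r_h$ and $q\le c_h$. Then $Z_h$ is an average of variables that are each distributed as $Z_{h-1}$. Since $t_{h-1}=2t_h$, Jensen's inequality gives
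$$\mathbb E(Z_h-t_h)_+\le\mathbb E(Z_h-t_{h-1})_++t_h\Pr[Z_h>t_h]\le\mathbb E(Z_{h-1}-t_{h-1})_++t_h\Pr[Z_h>t_h].$$
Also $Z_0=O(L)<t_0$. Telescoping yields
$$\mathbb EZ_H(x)-t_H\le L^4\sum_{h\le H}2^{-h}\Pr[Z_h(x)>t_h].\tag{6}$$

Whenever $f_{pq}$ exists, $\sum_{\ell\in A}z_{pq}(x_\ell)=n|e_{i_p}^\top Mf_{pq}|\ge n\tau$. So the left side of (6), summed over $A$, is at least $0.9n\tau-n\tau/4$. Each $h$ is chosen with probability at least $2^{-h-1}$, and the score in Step 5 equals $Z_h$ unless the step is abandoned. Hence the expected number of flagged samples is at least $n\tau/(4L^4)$.

The number of deleted samples is at least the number flagged minus $4mL$. Finally,
$$4L\,\mathbb Em\le4L\cdot2^{H+1}\le64L^5/\tau\le n\tau/(8L^4)$$
by the choice of $n$. ∎

*Proof of Theorem 3.1.* Let $T=\lceil L^7/\tau\rceil$. Run Algorithm 3 for a uniformly random number of steps in $\{0,\dots,T-1\}$, and then run Algorithm 2. Abort if the time bound is exceeded.

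By Lemma 3.4, $|A|\ge(1-2\epsilon)n$ throughout. At most $n$ samples can be deleted in total. By Lemma 3.5, the expected number of the first $T$ steps that begin with a set that is not tame is therefore $O(L^5/\tau)$. So the final $A$ is tame with probability $1-O(L^{-2})$, and Lemma 3.3 applies. The running time is bounded in Appendix B. ∎

## 4 Robust Sparse PCA

The algorithm applies Theorem 3.1 once, with $\sigma=1$, and then runs the algorithm of Fact 2.1(d) on the coordinates in $S$. If $S$ is empty, it uses one arbitrary coordinate.

*Proof of Theorem 1.3.* A clean sample can be written as $g_\ell+\zeta_\ell\sqrt\rho\,v$, where $g_\ell$ and $\zeta_\ell$ are independent standard Gaussians. W.h.p. the hypothesis of Theorem 3.1 holds with $\nu=\sqrt\rho\,v$.

Let $v'$ be the part of $v$ outside $S$. If $v'\neq0$, put $w=v'/\|v'\|_2$. The set $A$ contains at least $(1-3\epsilon)n$ good samples. Stability on the support of $v$ and Theorem 3.1 give
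$$(1-O(\gamma))\big(1+\rho\|v'\|_2^2\big)\le\frac1n\sum_{\ell\in A}\langle w,x_\ell\rangle^2\le1+\epsilon .$$
Thus $\rho\|v'\|_2^2=O(\gamma)$, and the covariance restricted to $S$ has spectral norm at least $1+\rho-O(\gamma)$. By Fact 2.1(d), the output satisfies $1+\rho\langle u,v\rangle^2\ge1+\rho-O(\gamma)$. Hence
$$\|uu^\top-vv^\top\|_F^2=2-2\langle u,v\rangle^2=O(\gamma/\rho).\qquad∎$$

## A Omitted Proofs in Section 2

*Proof of Lemma 2.3.* Pad vectors with zeros so that $d$ is a power of two. Call a sign matrix $F$ with $w$ columns *spreading* if, for every $v\in\mathbb R^w$, at least $w$ entries of $Fv$ have magnitude at least $\|v\|_\infty$.

*Small blocks.* Let $F_w$ be a uniformly random $Cw\times w$ sign matrix. For fixed $v$, a random sign vector $s$ satisfies $|\langle s,v\rangle|\ge\|v\|_\infty$ with probability at least $1/2$: one of the two choices for the sign at the largest coordinate works. These events are unions of two halfspaces, so they form a class of VC dimension $O(w)$.

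By the VC inequality and the standard norm bound for random matrices, $F_w$ is spreading and has norm $O(\sqrt w)$, except with probability $e^{-\Omega(Cw)}$. For large $C$, this holds for all $w$ simultaneously with probability at least $0.99$.

*Large blocks.* If $F$ and $F'$ are spreading, with $w$ and $w'$ columns, then $F\otimes F'$ is spreading. To see this, view $v$ as a $w\times w'$ matrix. Applying $F$ to the column containing its largest entry gives at least $w$ rows with an entry of magnitude at least $\|v\|_\infty$. Applying $F'$ to each of these rows gives at least $w'$ such entries.

Every power of two $g\le d$ is a product of $O(1/\eta)$ powers of two that are each at most $d^\eta$. Tensoring gives a spreading matrix $\tilde F_g$ with $O_\eta(g)$ rows and norm $O_\eta(\sqrt g)$. It can be applied in time $O_\eta(gd^\eta)$, one tensor factor at a time.

*Partitions.* For each power of two $g\le d/100$, draw $\lceil5L\rceil$ random partitions of $[d]$ into blocks of size $g$. Fix a nonempty set $Q$ with $|Q|g\le d/100$, and place its elements one at a time. Each lands in an already occupied block with probability at most $1/50$. So $Q$ meets fewer than $|Q|/2$ blocks with probability at most $2^{|Q|}50^{-|Q|/2}\le2^{-|Q|}$.

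There are at most $d^s$ sets of size $s$. By a union bound, with probability $1-o(1)$, every such $Q$ meets at least $|Q|/2$ blocks in one of the partitions for $g$.

*The frame.* For each $g$, each partition and each block, put into $\Phi$ the rows of $\tilde F_g/\sqrt g$, supported on that block. There are $O(L^2)$ partitions, which gives the bound on $D$, property 1 and the time bounds.

For property 2, assume $E(v)>0$. Assign to each $j$ with $|v_j|\ge\tau$ the largest power of two $g_j\le\min\{v_j^2/\tau^2,\,d/100\}$. Then $\sum_jg_j=\Omega(\min\{E(v),d\})$. Hence there are a value $g$ and a set $Q\subseteq\{j:g_j=g\}$ with
$$\Omega(\min\{E(v),d\}/L)\le|Q|g\le d/100 .$$
In some partition, at least $|Q|/2$ blocks contain an entry of magnitude at least $\sqrt g\,\tau$. Each of these blocks supplies at least $g$ vectors $f$ with $|\langle f,v\rangle|\ge\tau$. ∎

*Proof of Lemma 2.5.* Our assumptions give $n\le d^2$. Condition (i) follows from the Gaussian tail bound, and it implies $\|g_\ell\|_2\le d$.

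For (ii), fix $m$. There are $d^{O(m)}$ matrices $W$. For each of them, the vectors $(W+W^\top)\nu$ have norm at most $2\|W\|_F$ and lie in a subspace of dimension at most $2m$. Take a $(1/d)$-net of the unit sphere of this subspace, of size $d^{O(m)}$. Since $\|g_\ell\|_2\le d$, the second inequality in (ii) follows once $|\langle w,g_\ell\rangle|\le10\sqrt L$ for the appropriate net point $w$.

For a fixed $W$, the Hanson–Wright inequality shows that a sample violates the first inequality with probability at most $d^{-4}$. The same bound holds for a fixed net point. In either case, more than $mL$ samples violate the inequality with probability at most $(nd^{-4})^{mL}\le d^{-2mL}$. A union bound over $m$, the matrices and the net points completes the proof. ∎

## B Algorithmic Results: Running Time

We store the table of values $\langle f,x_\ell\rangle$, which takes time $O^*(k^2d)$ to compute. The edges between $r$ given rows and $s$ given elements of $\Phi$ can then be found by one $r\times n\times s$ matrix product.

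### B.1 Finding High-Degree Rows

Step 3 of Algorithm 3 is too slow if each step is carried out separately. We speed it up with a pretest that is shared between steps.

Draw the choices $(\Delta,h)$ and all pairs $(i,\xi)$ in advance. For each $\Delta$, draw one additional $\Delta$-batch $V^\circ$. Say that a pair *passes* if $\hat d_{V^\circ}(i)\ge\Delta2^{-\xi-2}$ in the current graph. The implementation tests acceptance only for the first $\lceil L^2d^{2\eta}r\rceil$ passing pairs of each step.

**Lemma B.1.** With probability $1-O(d^{-8})$, the implementation deletes the same samples as Algorithm 3 in every step.

*Proof.* Consider the run of Algorithm 3 as stated in Section 3.3. It never uses $V^\circ$, so all of its graphs are independent of $V^\circ$. Thus, in each step, w.h.p. (3) holds for both $V$ and $V^\circ$, and all $\xi\le20/\eta$. In that case every accepted pair passes. Also, every passing pair is *nearly accepted*, meaning that $\hat d_V(i)\ge\Delta2^{-\xi-3}$.

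Given $V$, the geometric law of $\xi$ implies that nearly accepted pairs are accepted independently, each with probability at least $d^{-2\eta}$. So w.h.p. the first $\lceil L^2d^{2\eta}r\rceil$ nearly accepted pairs, if there are that many, contain $r$ accepted ones. The tested pairs therefore include the first $r$ accepted pairs, or all accepted pairs if there are fewer than $r$.

Induction and a union bound over the $T\le d$ steps finish the proof. ∎

**Lemma B.2.** Fix in advance a sequence of $O^*(k^p)$ rows, where $p\ge3/2$, and a list of $O^*(k^q)$ elements of $\Phi$. Suppose the rows are requested in order, with arbitrary deletions from $A$ between requests. The current edges from each requested row to the list can be computed in total time
$$O^*\Big(\max_{0\le z\le3/2}k^{\,z+\omega(p-z,\,2-z,\,q)}\Big).$$

*Proof.* One product gives the contribution of the initial set $A$. It remains to subtract the contribution of deleted samples.

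Number the samples in order of deletion. Request $t$ needs a sum over the first $\ell(t)$ of them, where $\ell(t)$ is nondecreasing. The region $\{(t,\ell):\ell\le\ell(t)\}$ is a staircase. Decompose it into maximal cells of a quadtree of depth $\lfloor\frac32\log_2k\rfloor$.

At depth $z\log_2k$, the monotone boundary crosses $O(k^z)$ cells, so there are $O(k^z)$ maximal cells inside the region. Each contributes one product with exponents $(p-z,2-z,q)$. Whether a cell lies in the region, and which samples it involves, is known when its first row is requested. We compute its product at that time.

The $O(k^{3/2})$ boundary cells at the last level are handled by direct summation. This costs $O^*(k^{p+q+1/2})$, which is the naive bound for the term $z=3/2$. ∎

In Lemma B.2, the term $z=3/2$ is understood with this naive bound on $\omega$, and we use it only in that form below.

### B.2 Total Cost

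Write $\min\{2^h,k\}=k^{1-z}$ with $z\in[0,1]$. W.h.p. there are $O^*(k^z)$ steps with this value of $h$. Each has $r=O^*(k^{\beta(1-z)})$ and $c=O^*(k^{(2-\beta)(1-z)})$.

Computing the scores takes $O^*(nm)$ time per step, and $O^*(k^4)\le O^*(k^2d)$ in total. The remaining work is of three kinds, whose exponents in base $k$ are as follows.

**Edges.** Testing the passing rows and finding the $f_{pq}$ has total exponent
$$\mathsf E=z+\omega\big(\beta(1-z),\ 2,\ (2-\beta)(1-z)+\kappa-1-y\big),\qquad 0\le z\le1 .$$

**Pretests.** For a given $\Delta$, the number of pairs is $O^*(k^{\max\{1,\beta\}}d/N_\Delta)$. Since $\max\{1,\beta\}\le1+b(1-y)$, Lemma B.2 gives the exponent
$$\mathsf P=z+\omega\big(\kappa-(a-b)(1-y)-z,\ 2-z,\ \kappa-1-y\big),\qquad 0\le z\le3/2 .$$
At level $u=k^y$, Algorithm 2 estimates the degrees of $O^*(k^{\kappa-1+y})$ rows. This cost, and the cost of finding $S_0$, are bounded by $\mathsf P$ with $z=0$.

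**Pivot rows.** If $A$ is tame, then w.h.p. level $u=k^y$ has $O^*(k^{y+a(1-y)})$ pivots. It uses $O^*(k^{2-y})$ samples, which gives the exponent
$$\mathsf R=\omega\big(y+a(1-y),\ 2-y,\ \kappa\big).$$

**Lemma B.3.** Let $2\le\kappa\le2.5$, $a=0.62$ and $b=0.5-0.6(\kappa-2)$. Then $\mathsf E,\mathsf P,\mathsf R\le\kappa+2$.

*Proof.* Every argument of $\omega$ is affine in each of $y,z,\kappa$ separately. By convexity, it suffices to check the endpoints of these variables.

The naive bound $\omega(p,q,r)\le p+q+r$ handles $\mathsf E$ when $z=1$ or $y=1$, and $\mathsf R$ when $y=1$. At $z=3/2$, it gives $\mathsf P\le2\kappa-1/2\le\kappa+2$.

The identity $\omega(1,0.31,1)=2$ gives $\omega(q,2,\kappa)\le\kappa+2$ for all $q\le0.62$. This handles $\mathsf R$ at $y=0$, and $\mathsf P$ at $(y,z)=(1,0)$.

The remaining cases have $y=z=0$. Fact 2.2 and convexity give $\omega(1,4/3,1)\le2.658$ and $\omega(1,0.532,1)\le2.061$. Hence:

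| $\kappa$ | Quantity | Upper bound |
|---|---|---|
| 2 | $\mathsf E=\omega(1.5,\,2,\,1.5)$ | $1.5\cdot2.658<4$ |
| 2 | $\mathsf P=\omega(1.88,\,2,\,1)$ | $0.12+1.88\cdot2.061<4$ |
| 2.5 | $\mathsf E=\omega(1.2,\,2,\,2.3)$ | $0.3+2\cdot2.095<4.5$ |
| 2.5 | $\mathsf P=\omega(2.08,\,2,\,1.5)$ | $0.08+2\cdot2.19<4.5$ |

∎

For $\kappa>2.5$, keep $a=0.62$ and $b=0.2$. At most two arguments of each product grow with $\kappa$, each at unit rate. So all exponents are at most $4.5+2(\kappa-2.5)=2\kappa-1/2$. Together with Lemma B.3, this gives the running time $O^*(k^2d+d^2/k^{1/2})$.

For the second bound in $\mathcal T$, only $\kappa\ge2.5$ matters. Take $a=1$ and $b=0.2$, and first suppose $\kappa\le3$.

- We have $\mathsf E\le\kappa+2$, because $\mathsf E$ does not involve $a$ and only one of its arguments grows with $\kappa$.
- We have $\mathsf R\le\omega(1,2,\kappa)\le\kappa-2+2\cdot2.045=\kappa+2.09$.
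- At $\kappa=2.5$, the value of $\mathsf P$ is no larger than in Lemma B.3. At $\kappa=3$, the endpoints with $z=0$ give $\omega(2.2,2,2)\le4.95$ and $\omega(3,2,1)\le5.09$, and the naive bound at $z=3/2$ is at most $4.7$. By convexity, $\mathsf P\le\kappa+2.09$.

For $\kappa>3$, the same scaling argument bounds all exponents by $5.09+2(\kappa-3)=2\kappa-0.91$. This gives the running time $O^*(k^{2.09}d+d^2/k^{0.91})$ and completes the proof of Theorem 3.1. ∎
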